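# A square-root limit on uniform axonal transport by finite-state motors

Claude

*Autonomous unpublished manuscript*

## Abstract

In Bressloff's queuing model of axonal transport, the mean and relative noise of a synapse's resources are set by the probability that it captures a given motor. We determine how far internal motor states can improve the supply to the worst-served synapse. We consider $M$ identical, equally spaced synapses on a homogeneous axon with an absorbing distal end. The motors are noninteracting and deliver one vesicle each. They have $N\le M$ forward-moving states and any finite number of paused or retrograde states. We prove that, for the best such motor, the worst-served synapse falls short of a share $1/M$ by a fraction of exact order $\sqrt{1/N-1/M}$. A stochastic counter that responds to the synapses it passes achieves this order. The matching lower bound allows bidirectional motion and arbitrary kinetic cycles. Its constant is very small, but for feedforward motors with $1\ll N\ll M$ we place the constant between $0.61$ and $\sqrt2$. The proof also shows that the best approximation of the uniform density by a phase-type law with $N$ phases has Kolmogorov error of exact order $N^{-1/2}$.

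## 1. Introduction

The *en passant* synapses of an axon draw on a common stream of vesicles from the soma. Each capture depletes the stream, so distal synapses tend to receive less than proximal ones. Weak capture flattens the profile, but most of the cargo then passes all of the synapses. Proposed remedies include vesicle circulation and reversible delivery [2, 3]. A related conflict between speed and precision arises in dendrites [4].

Bressloff [1] showed that unequal supply also affects fluctuations. He treated each synapse as an infinite server queue, expressed its mean content in terms of its splitting probability, and bounded its Fano factor. At fixed total supply, smaller vesicles reduce the noise. Once the vesicle size is fixed, the relative noise is governed by the splitting probability, and the worst-served synapse is essentially the noisiest. These probabilities were calculated in [1] for an advection-diffusion particle, and multi-state velocity jump processes [5] were proposed as an extension.

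Internal states give a motor a memory of the distance it has travelled. Our goal is to find how much this memory can achieve. Define the *efficiency* $\eta$ to be $M$ times the smallest of the $M$ splitting probabilities. For identical, equally spaced synapses on a homogeneous axon with an absorbing end, the particle of [1] has $\eta\le(1-1/M)^{M-1}\approx1/e$. We show that with $N\le M$ forward states the optimum satisfies

$$1-\eta\asymp\sqrt{\frac1N-\frac1M},$$

with absolute implied constants.

The problem reduces to approximating a uniform law by the lifetime of an $N$-state Markov chain, that is, by a phase-type law [6]. Many constructions of such approximations are available; see [7] for a recent one. The classical obstructions, however, do not address the cutoff of a uniform law. The variance bounds of Aldous and Shepp [8] and Telek [9] exclude narrow laws, whereas the uniform law is broad. The steepest increase property [10, 11] limits how fast a density rises, whereas we must limit how fast it falls.

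The closest work we know is that of Norris, Peres and Zhai [12]. They bound the probability that a hitting time equals $t$ by $N/t$ in general, and by $O(\sqrt N/t)$ for reversible chains and large $t$. A cycle attains the order $N/t$. Thus cycles can beat the square-root scale when the aim is a sharp peak. We show that they cannot when the aim is a flat profile with a sharp end. As in [12], we use loop erasure [13]. We also use the exchange of path tails familiar from Karlin and McGregor [14].

The paper is organized as follows. Section 2 defines the model and states the bounds. Section 3 maps a bidirectional motor to a phase-type law. In section 4 we construct the counter motor and prove the lower bounds, first for feedforward motors and then in general. Section 5 discusses extensions and limitations.

## 2. Axonal transport model

### 2.1 Single particle model

Place the soma at $x_0=0$, the synapses at $x_k=kh$ for $k=1,\dots,M$, and an absorbing boundary at $L=x_{M+1}=(M+1)h$. A motor-cargo complex (particle) has finitely many internal states. In state $n$ it has velocity $v_n$ and diffusivity $D_n\ge0$, and it switches state or is lost at position-independent rates. At a synapse it may be captured or switch state, according to a Markov rule that is the same at every synapse. Call $n$ a *forward state* if $v_n>0$ or $D_n>0$.

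Record the index $k$ and the internal state whenever the particle reaches a point $x_k$ other than the one last recorded. This produces a chain of the following type, which is all that we shall use.

**Definition.** A *motor with $N$ forward states* is a killed Markov chain on pairs $(k,n)$, with level $k\ge0$ and $n$ in a finite set, such that:

1. It starts at level $0$. At each step it moves up one level or is lost. If $k\ge1$, it may instead move down one level or be captured by synapse $k$.
2. For $k\ge1$, the probabilities of these events, including the new internal state, do not depend on $k$.
3. Every upward step ends in one of $N$ designated internal states.

A particle that reaches level $M+1$ is removed. The motor is *feedforward* if it never moves down and its internal states can be ordered so that no transition goes to an earlier state.

The advection-diffusion particle of [1] has $N=1$. So does the usual three-state model with anterograde, paused and retrograde states.

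### 2.2 Efficiency and synaptic fluctuations

Let $\pi_k$ be the probability of capture by synapse $k$, and set

$$\eta=M\min_{1\le k\le M}\pi_k\le1. \tag{2.1}$$

Equality means that the cargo is shared equally and none is wasted.

Suppose that particles are inserted with period $\Delta_0$, that each delivers $C$ resources, and that resources degrade at rate $\gamma$. By [1, section 4], the content $N_k$ of synapse $k$ satisfies

$$\langle N_k\rangle=\frac{C\pi_k}{\gamma\Delta_0},\qquad \frac{C(1-\pi_k)+1}{2}\le\frac{\operatorname{Var}[N_k]}{\langle N_k\rangle}\le\frac{C+1}{2},$$

where the steady-state mean and variance are averaged over a period. For $\eta>0$ it follows that

$$\frac{\gamma\Delta_0}{2}\left(\frac{(C+1)M}{C\eta}-1\right)\le\max_k\frac{\operatorname{Var}[N_k]}{\langle N_k\rangle^2}\le\frac{\gamma\Delta_0}{2}\,\frac{(C+1)M}{C\eta}. \tag{2.2}$$

At fixed supply $C/\Delta_0$, the strategy of [1] reduces the factor $C+1$. Our concern is the remaining factor $1/\eta$.

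Let $\eta_{N,M}$ be the supremum of $\eta$ over motors with $N$ forward states, and let $\eta^{\rm ff}_{N,M}$ be the supremum over the feedforward ones. Throughout, write

$$d=M-N,\qquad \delta=\sqrt{\frac1N-\frac1M},\qquad W=M\delta=\sqrt{d+\frac{d^2}{N}}. \tag{2.3}$$

**Theorem 1.** *There is an absolute constant $c>0$ such that, for all $1\le N\le M$,*

$$c\,\delta\le1-\eta_{N,M}\le2.3\,\delta .$$

**Theorem 2.** *For all $1\le N<M$,*

$$0.61\,\delta-\frac1M\le\frac1{\eta^{\rm ff}_{N,M}}-1\le\sqrt2\,\delta+\frac1N .$$

If $N=M$, a motor that starts in a uniformly chosen state and counts down once per synapse has $\eta=1$. We therefore assume $d\ge1$ from now on.

## 3. Mapping to a phase-type distribution

Let $Y_1,\dots,Y_T$ be a Markov chain on at most $N$ states that is killed after an almost surely finite time $T\ge1$. The law of $T$ is called *discrete phase-type of order $N$*. Lifetimes of continuous-time chains define the continuous phase-type laws in the same way. The next lemma is an instance of the matrix-geometric decomposition of Neuts [6].

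**Lemma 1.** *For every motor with $N$ forward states there is a discrete phase-type variable $T$ of order $N$ with $\mathbb P(T=k)\ge\pi_k$ for $1\le k\le M$. For a feedforward motor, the transition matrix can be taken to be triangular.*

*Proof.* Remove the absorbing boundary and continue the array of synapses to infinity. The new capture probabilities satisfy $\pi_k^\infty\ge\pi_k$. We may assume that they do not all vanish.

For forward states $i,j$ and a level $l\ge1$, define the following sums of path probabilities, with the convention $0\cdot\infty=0$:

- $u_i$ sums over paths from the initial distribution that end with an upward step into $(1,i)$.
- $R_{ij}$ sums over paths from $(l,i)$ that stay at levels $\ge l$ and end with an upward step into $(l+1,j)$.
- $\beta_i$ sums over paths from $(l,i)$ that stay at levels $\ge l$ and end with capture at $l$.

Neither $R$ nor $\beta$ depends on $l$. Cutting a path captured at $k$ at its last upward step into each of the levels $1,\dots,k$ gives

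$$\pi_k^\infty=uR^{k-1}\beta. \tag{3.1}$$

Put $w=\sum_{m\ge0}R^m\beta$. By the same decomposition, $w_i$ is the probability of capture before descending below the starting level, so $w_i\le1$. Also $w=\beta+Rw$ and $0<uw=\sum_k\pi_k^\infty\le1$.

States with $w_i=0$ contribute nothing to (3.1). On the other states, take initial probabilities $u_iw_i/(uw)$, transition probabilities $R_{ij}w_j/w_i$, and killing probabilities $\beta_i/w_i$. This chain has $\mathbb P(T=k)=\pi_k^\infty/(uw)\ge\pi_k$. For a feedforward motor, $R$ is the one-step transition matrix and is triangular. ∎

When $N=1$, the variable $T$ is geometric. Hence $\eta\le M\max_{0\le b\le1}b(1-b)^{M-1}=(1-1/M)^{M-1}$, as claimed in the introduction.

In general, Lemma 1 writes the law of $T$ as a mixture in which the uniform law on $\{1,\dots,M\}$ has weight $\eta$. Their Kolmogorov distance therefore satisfies

$$\varepsilon:=\max_{k\ge0}\left|\mathbb P(T\le k)-\min(k/M,1)\right|\le1-\eta. \tag{3.2}$$

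The lower bound in Theorem 1 thus follows from the next result.

**Theorem 3.** *For $1\le N<M$, the infimum of $\varepsilon$ over discrete phase-type laws of order $N$ lies between $c\delta$ and $2.3\delta$, where $c>0$ is absolute. The infimum of the Kolmogorov distance between a continuous phase-type law of order $N$ and the uniform law on $[0,1]$ lies between $c/\sqrt N$ and $2.3/\sqrt N$.*

## 4. Calculation of the efficiency bounds

### 4.1 A counter motor

Consider a forward-moving motor with states $1,\dots,N$. At each synapse it *ticks* with probability $N/M$. A tick changes state $j\ge2$ to $j-1$, and a tick in state $1$ results in capture. Define

$$z_j=\prod_{m=0}^{j}\frac{1-m/d}{1+m/N},\qquad \Lambda=\sum_{j=0}^{d-1}z_j .$$

Start the motor in each state $j<N$ with probability $1/(N+\Lambda)$, and in state $N$ with probability $(1+\Lambda)/(N+\Lambda)$. The extra weight on state $N$ supplies the last few synapses.

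If $B$ is binomial with parameters $k-1$ and $N/M$, then

$$M\pi_k=\frac{N}{N+\Lambda}\Big[\mathbb P(B\le N-1)+\Lambda\,\mathbb P(B=N-1)\Big]. \tag{4.1}$$

For $k\le N$ the first probability equals one. For $N<k\le M$ and $0\le j<k-N$,

$$\frac{\mathbb P(B=N+j)}{\mathbb P(B=N-1)}=\prod_{m=0}^{j}\left(\frac{k-N-m}{N+m}\cdot\frac Nd\right)\le z_j,$$

with equality when $k=M$. Thus the bracket in (4.1) is at least one for every $k\le M$, and

$$\eta=\frac{N}{N+\Lambda}. \tag{4.2}$$

To estimate $\Lambda$, put $V=Nd/M=N^2\delta^2\ge1/2$. For $j\ge1$,

$$z_{j-1}-z_j=j\left(\frac{z_j}{N}+\frac{z_{j-1}}{d}\right)\ge\frac{jz_j}{V},$$

so $\sum_jjz_j\le V$. Since $0\le z_j\le1$,

$$\Lambda^2=\sum_jz_j^2+2\sum_jz_j\sum_{i<j}z_i\le\Lambda+2V .$$

It follows that

$$\Lambda\le\tfrac12+\sqrt{2V+\tfrac14}\le\min\left\{1+\sqrt{2V},\ 2.3\sqrt V\right\}.$$

Together with (4.2) and (3.2), this proves the upper bounds in Theorems 1 and 2 and the discrete upper bound in Theorem 3.

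Now fix $N$ and let $M\to\infty$. Then $\Lambda$ increases to a finite limit. The limiting efficiencies for $N=1,2,10,100$ are approximately $0.37$, $0.48$, $0.70$ and $0.89$. On the infinite array, the capture level divided by $M$ converges in law to a mixture of Erlang laws of rate $N$ and orders $1,\dots,N$. This mixture is phase-type of order $N$, and its density on $[0,1]$ is at least $1-2.3/\sqrt N$. This proves the continuous upper bound in Theorem 3.

The limit also shows that synapse-triggered switching is inessential when $M\ge2N$ and $N\ge2$. Use $N-1$ counter states that tick spontaneously at rate $(N-1)/x_M$ per unit distance, with the limiting initial weights. Let the final tick lead to one further state, which is captured by the next synapse. This velocity jump process has $1-\eta\le2.3/\sqrt{N-1}=O(\delta)$.

### 4.2 Feedforward motors

Take $T$ from Lemma 1 with a triangular transition matrix, and condition on the sequence of distinct states visited. Then $T$ is a sum of $n\le N$ independent geometric holding times, with staying probabilities $\rho_1,\dots,\rho_n$. For $k\ge n$, the Dirichlet integral gives the conditional mass function

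$$f(k)=\prod_m(1-\rho_m)\sum_{g_1+\dots+g_n=k-n}\ \prod_m\rho_m^{g_m}=\prod_m(1-\rho_m)\binom{k-1}{n-1}\mathbb E\big[Z^{k-n}\big].$$

Here $Z=\sum_m\xi_m\rho_m$, with $(\xi_m)$ uniform on the probability simplex.

Let $1\le j\le W$ be an integer. Since $W<d+1$, we have $M-j\ge N$. The Cauchy–Schwarz inequality for the moments of $Z$ gives

$$f(M-j)f(M+j)\ge f(M)^2\prod_{m=1}^{n-1}\left(1-\frac{j^2}{(M-m)^2}\right)\ge f(M)^2\left(1-\frac{j^2}{W^2}\right), \tag{4.3}$$

because $\sum_{i=d+1}^{M-1}i^{-2}\le1/d-1/M=W^{-2}$. Hence

$$f(M-j)+f(M+j)\ge2f(M)\sqrt{1-j^2/W^2}.$$

This inequality is linear in $f$, so it also holds without the conditioning.

Apply it for $j\le j_0=\lfloor\sqrt3\,W/2\rfloor$, and use $\mathbb P(T=k)\ge\eta/M$ for $k=M$ and for $k<M-j_0$. Since the total mass is at most one,

$$\frac M\eta-M\ge\sum_{j=1}^{j_0}\left(2\sqrt{1-j^2/W^2}-1\right)\ge\left(\frac\pi3-\frac{\sqrt3}{4}\right)W-1 .$$

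The last step compares a decreasing function, bounded by one, with its integral. As $\pi/3-\sqrt3/4>0.61$, this completes the proof of Theorem 2. ∎

### 4.3 General motors: timing of repeated visits

Inequality (4.3) fails for chains with cycles, whose lifetimes can be periodic. We shall obtain a substitute in three steps. First, many trajectories that end near $M$ make their visits in at most $N$ short bursts. Second, such trajectories contain many short loops. Third, varying the number of these loops forces some probability beyond $M$.

Let $T$ be any discrete phase-type variable of order $N$. Set $c_0=10^{-8}$, and suppose that an integer $1\le a\le M$ satisfies

$$\varepsilon\le c_0a/M. \tag{4.4}$$

Write $I=\{M-a+1,\dots,M\}$, $p=\mathbb P(T\in I)$ and $\mathbb P_*=\mathbb P(\,\cdot\mid T\in I)$. Then $p\ge a/M-2\varepsilon\ge2a/(3M)$. Every integer interval $J$ has $\mathbb P(T\in J)\le|J|/M+2\varepsilon$. Consequently,

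$$\mathbb P(T>M)\le2c_0p,\qquad \mathbb P(T\in J)\le\frac{2|J|}{a}\,p\quad\text{if }|J|\ge a. \tag{4.5}$$

Call a trajectory *compact* if $\{1,\dots,T\}$ can be partitioned into at most $N$ classes, each of diameter at most $2a-2$, with $Y$ constant on each class.

**Lemma 2.** *Under (4.4), $\mathbb P_*(\text{compact})\ge1/4$.*

*Proof.* Define the *spaced visits* to a state $i$ to be the first visit and then, successively, the first visit at least $a$ steps after the preceding spaced visit. Let $\nu_i$ be their number. The visits to $i$ split into $\nu_i$ classes of diameter at most $a-1$.

Let $q_i$ be the probability that the chain started at $i$ visits $i$ again at least $a$ steps later, and put $H=\{i:q_i>1/9\}$. Call $i$ *common* if $\mathbb P_*(\nu_i\ge1)\ge1/4$, and *rare* otherwise.

*(a) States in $H$ are seldom visited.* Let $T_i$ be the number of further steps made from $i$. The strong Markov property at the second spaced visit gives

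$$\mathbb P(T_i>m+a)\ge q_i\,\mathbb P(T_i>m)$$

for every integer $m$. Applying this at the first entrance to $H$ yields

$$\mathbb P(T>M)\ge\tfrac19\,\mathbb P(T>M-a,\ H\text{ is visited}).$$

By (4.5), $\mathbb P_*(H\text{ is visited})\le18c_0$.

*(b) Rare states need few classes.* Let $q_i^{(j)}$ be the defective law of the time from the first to the $(j+1)$th spaced visit, for the chain started at $i$. Its total mass is $q_i^{\,j}$. By the strong Markov property and (4.5),

$$\mathbb P(\nu_i\ge j+1,\ T\in I)=\sum_yq_i^{(j)}(y)\,\mathbb P(\nu_i\ge1,\ T\in I-y)\le2q_i^{\,j}p .$$

For a rare state $i\notin H$, it follows that

$$\mathbb E_*\nu_i\le\frac14+2\sum_{j\ge1}9^{-j}=\frac12 .$$

Let $n_0$ be the number of rare states. By Markov's inequality, the sum of $\nu_i$ over rare states outside $H$ exceeds $n_0$ with $\mathbb P_*$-probability at most $1/2$.

*(c) Common states are visited at nearly fixed times.* For common $i$, let $\tau_i$ be the time of its first visit. Let $m_i$ be an integer median of $\tau_i$ under $\mathbb P_*(\,\cdot\mid\tau_i<\infty)$. Then

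$$\mathbb P_*(\tau_i\le m_i)\ge\tfrac18,\qquad \mathbb P_*(m_i\le\tau_i<\infty)\ge\tfrac18 .$$

Call a visit to a common state $i$ at time $t$ *mistimed* if $|t-m_i|\ge a$.

Consider pairs of trajectories $(\omega,\omega')$ with lifetimes $T,T'\in I$ and the following properties. The trajectory $\omega$ has a mistimed visit, the first being to $i$ at time $t$. The trajectory $\omega'$ first visits $i$ at a time $t'$, where $t'\le m_i$ if $t>m_i$, and $t'\ge m_i$ if $t<m_i$. For two independent trajectories, these pairs have total probability at least $(p^2/8)\,\mathbb P_*(\text{some visit is mistimed})$.

Exchange the part of $\omega$ after $t$ with the part of $\omega'$ after $t'$. This preserves the product of the two probabilities. The map is injective, since $(t,i)$ is still the first mistimed visit of the first trajectory, and $t'$ is still the first visit to $i$ of the second.

The new lifetimes are $T'+(t-t')$ and $T-(t-t')$. One of them exceeds $M$, because $|t-t'|\ge a$. Their sum lies in $I+I$, an interval of $2a-1$ integers. Therefore (4.5) gives

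$$\frac{p^2}{8}\,\mathbb P_*(\text{some visit is mistimed})\le2\,(2c_0p)(4p).$$

A mistimed visit thus has $\mathbb P_*$-probability at most $128c_0$.

The exceptional events in (a), (b) and (c) have total probability at most $1/2+146c_0<3/4$. Outside them, the rare states need at most $n_0$ classes in total, and each common state needs at most one. ∎

For $a=1$, a compact trajectory has $T\le N<M$, which is impossible under $\mathbb P_*$. Hence (4.4) fails for $a=1$, and we always have

$$\varepsilon>c_0/M. \tag{4.6}$$

### 4.4 General motors: removal of short loops

Continue to assume (4.4), and set $r=1/(24a)$ and $\ell=144a$. Mark each transition of the trajectory independently with probability $r$. From now on $\mathbb P$ includes the marks. The marked transitions cut $\{1,\dots,T\}$ into *blocks*.

Within each block define *anchors* as follows. If $i_1$ is the first state of the block, all visits to $i_1$ in the block are anchors. Repeat this rule on the part of the block after the last such visit, obtaining distinct anchor states $i_2,i_3,\dots$. The path between two consecutive anchors with the same state is a *short loop* if it has at most $\ell$ transitions.

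Delete every short loop, identifying its endpoints. Call the resulting marked trajectory the *skeleton* $\sigma$, and write $|\sigma|$ for its lifetime. The anchors of $\sigma$ are the images of the original anchors. Let $n(\sigma)$ be their number, and let $S=T-|\sigma|$ be the deleted length.

Conversely, at an anchor of $\sigma$ with state $i_j$, we may insert any finite sequence of unmarked loops at $i_j$ that have length at most $\ell$ and whose interiors avoid $i_1,\dots,i_j$. These insertions produce every marked trajectory with skeleton $\sigma$ exactly once. Probabilities multiply under insertion, and the loops allowed at any one anchor have total weight at most $1-r$.

It follows that, given $\sigma$, the numbers $g_m$ of loops at the anchors are independent and geometric:

$$\mathbb P(g_m=g\mid\sigma)=G_{\mu_m}(g),\qquad G_\mu(g)=\frac{\mu^g}{(1+\mu)^{g+1}},\quad g\ge0, \tag{4.7}$$

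for some means $\mu_m\ge0$. Given these numbers, the loops are independent, with a common law at each anchor.

Call $\sigma$ *good* if

$$n(\sigma)\le2N\qquad\text{and}\qquad S_\sigma:=M-|\sigma|\ge d/2 .$$

Let $\mathcal A$ be the event that $T\in I$ and the skeleton is good.

**Lemma 3.** *Under (4.4), $\mathbb P(\mathcal A)\ge p/8$.*

*Proof.* Fix a compact trajectory with $T\in I$, together with its partition. By Lemma 2, it suffices to show that the marks produce a good skeleton with probability at least $1/2$.

Intersect the classes with the blocks, and call the nonempty intersections *pieces*. The expected number of additional pieces is at most $2arN=N/12$. There are thus at most $2N$ pieces, except with probability at most $1/12$. Two anchors in the same piece have the same state, lie in the same block, and are fewer than $\ell$ steps apart. They are therefore identified in $\sigma$. Hence $n(\sigma)$ is at most the number of pieces.

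Call a time a *repeat* if it is not the first in its class. There are at least $T-N$ repeats. A repeat is *spoiled* if its predecessor in the class lies in another block, or if its block has more than $\ell$ transitions. This has probability at most

$$2ar+2(1-r)^{\ell/2}\le\tfrac1{12}+2e^{-3}<0.19 .$$

So at least half of the repeats are unspoiled, except with probability at most $0.38$.

In a block with at most $\ell$ transitions, all loops between anchors are short, and what remains after deletion visits each state at most once. The length deleted from that block is therefore at least its number of unspoiled repeats. Hence $S\ge(T-N)/2$, and

$$S_\sigma=M-T+S\ge d/2 .$$

The two failure probabilities sum to less than $1/2$. ∎

### 4.5 General motors: completion of the lower bound

Set $K=12000$ and $c=c_0/(12K)$. If $W<6K$, then (4.6) already gives $\varepsilon\ge c\delta$. Otherwise put

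$$a=\lfloor W/(6K)\rfloor\ge W/(12K),\qquad s=Ka\le W/6 .$$

Since $W^2\le2d^2$, we have $s\le d/4$ and $a\le d/8$. We show that (4.4) is impossible for this $a$.

For a good skeleton, put $\theta=s/S_\sigma\le1/2$ and

$$(\lambda_-,\lambda_+)=\begin{cases}\big((1+\theta)^{-1},\,(1-\theta)^{-1}\big),&N\le d,\\[2pt](1-\theta,\ 1+\theta),&N>d.\end{cases}$$

Define laws $\mathbb P_\pm$ on marked trajectories as follows. Draw $\sigma$ from its original law. If it is good, insert loops as in (4.7), with each $\mu_m$ replaced by $\lambda_\pm\mu_m$. Otherwise insert them as before.

*Comparison of the three laws.* If $N\le d$, then

$$G_{\lambda_-\mu}(g)\,G_{\lambda_+\mu}(g)=\frac{(1-\theta^2)\mu^{2g}}{\big((1+\mu)^2-\theta^2\big)^{g+1}}\ge(1-\theta^2)\,G_\mu(g)^2 .$$

In this case $W^2\le2d^2/N$, so $n(\sigma)\theta^2\le8Ns^2/d^2\le16s^2/W^2<1/2$.

If $N>d$, then

$$G_{\lambda_-\mu}(g)\,G_{\lambda_+\mu}(g)=\frac{(1-\theta^2)^g\mu^{2g}}{\big((1+\mu)^2-\mu^2\theta^2\big)^{g+1}}\ge(1-\theta^2)^g\,G_\mu(g)^2 .$$

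In this case $W^2\le2d$. On $\mathcal A$ we have $\sum_mg_m\le S\le S_\sigma$, so $\theta^2\sum_mg_m\le2s^2/d\le4s^2/W^2<1/2$.

Multiply over the anchors and use $(1-\theta^2)^n\ge1-n\theta^2$. In both cases we obtain $\mathbb P_-(\omega)\mathbb P_+(\omega)\ge\mathbb P(\omega)^2/2$ for every $\omega\in\mathcal A$. The Cauchy–Schwarz inequality now gives our substitute for (4.3):

$$\mathbb P(\mathcal A)^2\le2\,\mathbb P_+(\mathcal A)\,\mathbb P_-(\mathcal A). \tag{4.8}$$

Deleting each short loop independently with probability $\zeta$ preserves the skeleton and changes $G_\mu$ into $G_{(1-\zeta)\mu}$. This follows from the generating function $1/(1+\mu(1-z))$. We use it to bound both factors in (4.8).

*Bound on $\mathbb P_+(\mathcal A)$.* On good skeletons, deletion with $\zeta=1-1/\lambda_+\le\theta$ takes $\mathbb P_+$ to $\mathbb P$. For a trajectory in $\mathcal A$, the expected deleted length is at most $\theta S_\sigma=s$. With probability at least $1/2$, the new lifetime therefore lies in $\{M-a-2s+1,\dots,M\}$. By (4.5),

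$$\mathbb P_+(\mathcal A)\le4(2K+1)p\le9Kp. \tag{4.9}$$

*Bound on $\mathbb P_-(\mathcal A)$.* On good skeletons, deletion with $\zeta=1-\lambda_-\ge2\theta/3$ takes $\mathbb P$ to $\mathbb P_-$. The result can lie in $\mathcal A$ only if the original lifetime exceeds $M$, or if it lies in $I$ and the deleted length $X$ is less than $a$.

Fix an original trajectory in $\mathcal A$. Then $S>S_\sigma-a\ge3S_\sigma/4$, so $\zeta S\ge s/2$. Its short loops have lengths $y\le\ell$. Using $1-e^{-x}\ge x/2$ on $[0,1]$, we see that the probability of $X<a$ is at most

$$e^{a/\ell}\,\mathbb E\,e^{-X/\ell}=e^{a/\ell}\prod_{\text{loops}}\big(1-\zeta(1-e^{-y/\ell})\big)\le2e^{-\zeta S/(2\ell)}\le2e^{-K/576}.$$

Together with (4.5), this gives

$$\mathbb P_-(\mathcal A)\le2\big(c_0+e^{-K/576}\big)p. \tag{4.10}$$

*Conclusion.* Combining Lemma 3 with (4.8)–(4.10) and dividing by $p^2$ yields

$$\frac1{64}\le36K\big(c_0+e^{-K/576}\big)<0.005,$$

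a contradiction. Thus $\varepsilon>c_0a/M\ge c\delta$. This proves the discrete lower bound in Theorem 3 and, by (3.2), completes the proof of Theorem 1.

Finally, let $\tau$ be continuous phase-type of order $N$. Observing its chain at times $0,1/M,2/M,\dots$ shows that $\lceil M\tau\rceil$ is discrete phase-type of order $N$. The Kolmogorov distance of $\tau$ from the uniform law on $[0,1]$ is therefore at least $c\sqrt{1/N-1/M}$ for every $M>N$. Letting $M\to\infty$ completes the proof of Theorem 3. ∎

## 5. Discussion

We have determined, up to absolute constants, how closely a finite-state motor can approach equal and lossless supply in the model of section 2. The particle of [1] gives the worst-served synapse of a long array at most about $37\%$ of an equal share. A counter with ten states raises this to about $70\%$, which by (2.2) nearly halves the largest relative variance. Further gains are expensive: as $\alpha\to0$, a shortfall of at most $\alpha$ requires of order $\min\{M,\alpha^{-2}\}$ forward states.

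The lower bound allows the motor to be tuned to the number of synapses, but it relies on the synapses being identical. If synapse $k$ could capture a passing particle with probability $1/(M-k+1)$, one forward state would give $\eta=1$. Interactions between particles, and capture that depends on synaptic content, also fall outside the model.

### Other boundary conditions

Suppose that the distal end returns particles by an arbitrary rule, as in vesicle circulation [2], and let $\phi$ be the probability of ever reaching it. Captures that occur before this event are bounded by Lemma 1. Hence $\pi_k\le\mathbb P(T=k)+\phi_k$, with $\phi_k\ge0$ and $\sum_k\phi_k\le\phi$. Bounding the Kolmogorov distance by the total variation distance gives

$$c\delta\le\sum_{k=1}^M\left(\frac1M-\mathbb P(T=k)\right)^{+}\le1-\eta+\phi .$$

Thus either the supply falls short by order $\delta$, or a fraction of at least that order travels past every synapse.

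### Reversible delivery

Suppose that deposited vesicles re-enter transport at a constant rate. Follow a single resource, treat residence in a synapse as a paused state, and interpret degradation there as capture. The mean content of synapse $k$ is again proportional to $\pi_k$, and no forward state has been added. The same efficiency bounds therefore apply. This argument does not cover the nonlinear exchange model of [3], in which the pickup rate depends on the local density of empty motors.

### The optimal constant

The constant $c\approx7\times10^{-14}$ from our proof establishes the scaling but has no numerical value for real motors. Theorem 2 gives useful numbers in the feedforward case only. We have not determined the best constant in either case, nor whether kinetic cycles improve on feedforward motors at all. Theorem 1 shows that they can reduce the shortfall by at most a bounded factor.
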